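# Branching Search without a Surrogate Takes Θ(d^{3/2}) Function Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under idealized conditions, Branching Adaptive Surrogate Search Optimization (BASSO) needs a number of function evaluations that is linear in the dimension $d$, with or without a surrogate. We ask what branching alone can achieve, when sample points are seen only through their values and the subregions that contain them. Suppose that longest sides are bisected and every subregion is sampled, as in the implementations of BASSO. We prove that the optimal number of evaluations is then $\Theta(d^{3/2}\ln(1/\epsilon))$, for relative accuracy $\epsilon$ between an inverse polynomial in $d$ and a small constant. The lower bound holds on translated sphere functions, for every rule that selects subregions. An explicit algorithm attains it on a class of smooth functions that need not be convex. Both bounds follow from a tight trade-off among evaluations, subregions and aspect ratio.

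**Keywords:** Black-box optimization, Adaptive random search, Partitioning, Surrogate model, Oracle complexity

## 1 Introduction

When an objective function is available only through costly evaluations, the growth of their number with dimension decides whether a method is usable. Pure Adaptive Search [1] and Hesitant Adaptive Search [2] provide a benchmark: under suitable conditions, their expected number of iterations is linear in the dimension. Both assume that improving level sets can be sampled.

Partition-based methods, such as Nested Partitions [3] and Probabilistic Branch and Bound [4], sample boxes instead. Maneekul, Zabinsky and Pedrielli [5] introduced BASSO to connect such methods with the linear benchmark. They derive a linear bound from conditions on the subregion probabilities, and observe that these conditions are hard to meet. In their analysis, uniform sampling within subregions already gives the linear bound, and the surrogate only has to do no harm. In their experiments, a quadratic surrogate matters greatly. This leads us to ask: *how well can branching do without a surrogate, if the subregion probabilities must be learned from the observed values, and are learned in the best possible way?*

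Earlier lower bounds do not answer this. On sphere functions, the bounds for isotropic sampling [6] and comparison-based search [7] are linear in $d$, as is the recent comparison bound for box splitting [8]. Superlinear bounds are known under external noise [9, 10] and for nonsmooth convex functions [11, 12]. They do not apply to a noise-free sphere function, which $d+1$ evaluations at known points determine. Tree search with feedback averaged over a cell [13] has the closest observation model, but is analyzed through regret. The general guarantees for optimistic tree search [14] can be exponential in $d$.

Our main contribution is to show that the answer has order $d^{3/2}$. More generally, if boxes have aspect ratio at most $A$, the optimal numbers $N$ of evaluations and $m$ of bisections satisfy
$$N\,m\asymp \frac{d^3\ln^2(1/\epsilon)}{A^2}$$
over a polynomial range of budgets. To our knowledge, this is the first superlinear lower bound on sphere functions that covers all subregion selection rules.

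Our second contribution is an implementable algorithm that attains this trade-off. It also shows that elongated boxes reduce the cost to $O(d\ln^2 d)$ at fixed accuracy, still without a surrogate.

Section 2 presents the model and the algorithm, and Section 3 contains the analysis. Section 4 gives the implications for BASSO, and Section 5 concludes. Supporting lemmas are proved in the appendices.

## 2 Surrogate-Free Branching Search

We consider
$$\min_{x\in S} f(x),\qquad S=[-1,1]^d,\tag{P}$$
with unique minimizer $x_*$. A point $x$ is *$\epsilon$-accurate* if $\|x-x_*\|^2\le\epsilon d$. The *sphere functions* are
$$f_a(x)=\|x-a\|^2,\qquad a\in[-\tfrac12,\tfrac12]^d.$$

### 2.1 Framework

A *cell* is a box obtained from $S$ by repeatedly halving sides. The cells created by a search form a binary tree with root $S$, and its leaves are the current *subregions*. A *surrogate-free search* starts from $S$ and performs two operations in any order.

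(i) **Evaluation.** Choose a subregion. A point $X$ is drawn uniformly from it, and the exact value $f(X)$ is observed.

(ii) **Bisection.** Choose a subregion and halve one of its sides. For every earlier point in that subregion, observe a *label* that says which half contains the point.

The *record* is the sequence of observed values and labels. Each choice may be any measurable function of the record and an independent random seed. The search has no other access to the coordinates of its points. It can sample any cell of the tree uniformly, by selecting the subregions of that cell in proportion to their volumes.

The four BASSO variations with uniform sampling, called Aa, Ab, Ac and Ad in [5], are surrogate-free searches. Their rules use only volumes and the values observed in each subregion.

### 2.2 Branching Descent

Let $\mathcal F_\kappa$ be the class of functions with $L$-Lipschitz gradient on $S$ such that
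$$\langle\nabla f(x),x-x_*\rangle\ge\max\Big\{\frac L\kappa\|x-x_*\|^2,\ \frac1L\|\nabla f(x)\|^2\Big\}\quad\text{for all }x\in S.\tag{1}$$
The constants $L>0$ and $\kappa\ge1$ are known. The class contains every $C^2$ function with $\nabla f(x_*)=0$ and $(L/\kappa)I\preceq\nabla^2f\preceq LI$, as one sees by averaging the Hessian between $x_*$ and $x$. With $L=2$ it contains the sphere functions. Convexity is not required.

The algorithm has two parameters $A$ and $k$, both powers of two, with
$$2\le A\le\sqrt d,\qquad 1\le k\le D,\qquad\text{where } D=d/A^2 .$$
It arranges cells according to a classical Hadamard design [15]. Any bisection that has already been made is skipped.

**Branching Descent.**

**Step 0: Initialize.** Set $x_0=0$, $t=0$, $n=\lceil16D/k\rceil$ and $T=\lceil4\kappa\ln(4/\sqrt\epsilon)\rceil$. Let $h_0$ be the largest power of two not exceeding $\sqrt\epsilon/(72\kappa d)$.

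**Step 1: Branch to a cube.** Bisect coordinates in cyclic order to obtain a cube of half-width $h_0$ that contains $x_t$. If $t=T$, evaluate one point in this cube and stop.

**Step 2: Separate groups of coordinates.** Pair the cube with the index interval $\{1,\dots,d\}$. In each of $\log_2(A^2/4)$ rounds, replace every pair $(\sigma,\Gamma)$ by two pairs, as follows.

- Cut $\Gamma$ into consecutive intervals $\Gamma_1,\Gamma_2$ whose sizes differ by at most one. Bisect $\sigma$ along the first coordinate of $\Gamma_2$.
- In the lower half, reduce every half-width indexed by $\Gamma_2$ to $h_0/A$, always following lower halves. Pair the resulting cell with $\Gamma_1$.
- In the upper half, do the same with $\Gamma_1$ and $\Gamma_2$ exchanged.

**Step 3: Branch and sample.** For each final pair $(\sigma,\Gamma)$, let $h_i$ be the half-widths of $\sigma$. Cut $\Gamma$ into consecutive blocks of size $k$, the last possibly shorter.

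For a block $I$ and $s\in\{-1,1\}^I$, create a cell $\sigma_I(s)$ by bisecting $\sigma$ in increasing coordinate order. Take the lower half in each coordinate of $\Gamma$ before $I$, and then the half indicated by $s_i$ for each $i\in I$.

Let $s$ run over the rows of a $k\times k$ Hadamard matrix, truncated to $|I|$ columns. For each row, let $\bar y(s)$ and $\bar y(-s)$ be the averages of $n$ new evaluations in $\sigma_I(s)$ and in $\sigma_I(-s)$. Set
$$g_i=\frac1{kh_i}\sum_s s_i\big(\bar y(s)-\bar y(-s)\big),\qquad i\in I.$$

**Step 4: Update.** Let $x_{t+1}$ be the projection of $x_t-g/(2L)$ onto $S$. Increase $t$ by one and return to Step 1.

The bisections above the cubes follow a fixed order, and those inside each cube follow a fixed pattern. Different iterations therefore never request conflicting bisections. When $A=2$, Step 2 makes no bisections and the algorithm always halves a longest side.

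## 3 Analysis

Theorem 1 gives a lower bound for every surrogate-free search, and Theorem 2 shows that Branching Descent matches it. Two corollaries then express the results in function evaluations alone. We use the following assumptions on branching.

**Assumption 1: Aspect ratio.** In every cell created, the longest side is at most $A$ times the shortest, where $A\ge2$. We again write $D=d/A^2$.

**Assumption 2: Populated partition.** The number of bisections never exceeds twice the number of evaluations made so far.

The branching strategy implemented in [5] satisfies both. It halves a longest side, which gives $A=2$ however ties are broken. Each of its branching rounds starts with an observation in every subregion and bisects each subregion at most once, which gives Assumption 2.

The exponent $3/2$ has a simple informal explanation. In a nearly cubical cell, one bisection typically shifts the mean of $f$ by $d^{-1/2}$ standard deviations. A branch of $k$ bisections shifts it by $\sqrt{k/d}$ standard deviations, and detecting that shift takes $d/k$ evaluations. The two costs balance at $k=\sqrt d$, and about $d$ shifts must be detected to halve the error. Theorem 1 shows that adaptivity and reuse of old points cannot improve on this.

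**Theorem 1.** *There are absolute constants $c_0,\epsilon_0\in(0,1)$ with the following property. Fix $0<\gamma\le1/8$, let $d$ be sufficiently large in terms of $\gamma$, and suppose that*
$$d^{4\gamma}\le k\le Dd^{-4\gamma},\qquad d^{-\gamma}\le\epsilon\le\epsilon_0 .$$
*Consider a surrogate-free search that satisfies Assumption 1 and makes at most $N$ evaluations and $m$ bisections, where*
$$N=c_0\frac{dD}{k}\ln\frac1\epsilon,\qquad m=c_0\,dk\ln\frac1\epsilon .$$
*If $a$ is uniform on $[-\frac12,\frac12]^d$, the search evaluates an $\epsilon$-accurate point of $f_a$ with probability at most $4d^{-\gamma}\ln d$.*

**Proof.** We fix the seed, so the search is deterministic. We let it halt on any record for which it has no admissible move. Write $\Lambda=\ln d$. The letters $c,C$ and the symbols $O,\asymp$ refer to positive absolute constants that do not depend on $c_0$. Note that $D\ge d^{8\gamma}$, $N\le dD\Lambda/k$, $m\le dk\Lambda$, and $N,m\le d^2$.

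*Moments of the range distribution.* Let a cell $\sigma$ have center $\bar x$ and half-widths $h_i$. Put $h=\max_ih_i$ and $\theta=\bar x-a$. For $X$ uniform on $\sigma$, the value $f_a(X)$ has mean $\mu(\sigma)=\sum_i\mu_i$ and variance $V(\sigma)=\sum_iV_i$, where
$$\mu_i=\theta_i^2+\tfrac13h_i^2\le\tfrac94,\qquad V_i=\tfrac43\theta_i^2h_i^2+\tfrac4{45}h_i^4,\qquad \tfrac4{15}h_i^2\mu_i\le V_i\le3h_i^2.\tag{2}$$
We use Assumption 1 only through the following consequence of (2):
$$h^2\mu\le4A^2V\quad\text{for every created cell with }\mu>\epsilon d.\tag{3}$$

Set $\rho_0=e^{-11}$ and $\epsilon_0=(\rho_0/2)^2$, and fix a scale $\rho\in[\epsilon,\rho_0]$. Call a cell *far* if $\mu>\rho d$. The root is far, since $\mu(S)\ge d/3$. By (2) and (3), every far cell satisfies
$$V_i/V\le\eta^2\ \text{ for all } i,\qquad\text{where }\eta^2=\frac{12}{\rho D}\le12d^{-7\gamma}.\tag{4}$$

Stop the run just before the first bisection that would create a cell that is not far. Let $E_\rho$ be the event that this happens, and let $P_a$ be the law of the stopped record. Every cell of the stopped tree is far.

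*A Gaussian model of the record.* Let $J=\lceil k\Lambda^3\rceil$. The *anchor* of a cell at depth $t$ is its ancestor at depth $J\max\{0,\lfloor t/J\rfloor-1\}$. Each anchor other than the root starts a descending path of $J$ bisected cells, and these paths are disjoint. So there are at most $n_0=1+\lfloor m/J\rfloor$ anchors.

For a cell $\sigma$ of the stopped tree with anchor $\sigma^\circ$, define
$$\hat V(\sigma)=w(\sigma^\circ)\frac{h(\sigma^\circ)^2}{A^2},\qquad w(\sigma^\circ)=\Big\lceil\frac{A^2V(\sigma^\circ)}{h(\sigma^\circ)^2}\Big\rceil.\tag{5}$$
The number being rounded lies in $[\rho d/4,3d^2]$, and the anchor is fewer than $2J$ edges from $\sigma$. Lemma 1 in Appendix A therefore gives
$$\hat V/V=1+O(J\eta^2),\qquad J\eta^2=O(\Lambda^3d^{-3\gamma}).\tag{6}$$

Let $G_a$ be the law of the stopped record when each evaluation in $\sigma$ returns a fresh $\mathcal N(\mu(\sigma),\hat V(\sigma))$ variable and each label is a fresh fair coin. Lemma 3 in Appendix B bounds the relative entropy by $\mathrm{KL}(P_a\|G_a)\le d^{1-\gamma}$. The negative part of a log-likelihood ratio has expectation at most one, so Markov's inequality gives
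$$P_a\Big(\ln\frac{dP_a}{dG_a}>d\Big)\le2d^{-\gamma}.\tag{7}$$

*A reference law that does not depend on $a$.* Define $\xi(\sigma)=(-2\bar x,\sqrt d)$ and $b_a=(a,\|a\|^2/\sqrt d)$ in $\mathbb R^{d+1}$. Then
$$\mu(\sigma)=\mathbb E_\sigma\|X\|^2+\langle b_a,\xi(\sigma)\rangle,\qquad\|b_a\|^2\le d.$$
Draw $b\sim\mathcal N(0,I_{d+1})$ and an independent uniform string from $\{1,\dots,3d^2\}^{n_0}$. Run the Gaussian model with $b$ in place of $b_a$, reading the next entry of the string as $w(\sigma^\circ)$ whenever a new anchor is needed. The resulting law $Q$ of the full record does not depend on $a$. Let $Q_a$ be the law of this record under the stopping rule above.

Since $n_0\le1+d/\Lambda^2$, there are at most $e^d$ strings. For each stopped record, at least one of them reproduces (5). Let $\sigma_j$ be the cell in which evaluation $j$ of the stopped record was drawn, and put
$$K=\sum_j\frac{\xi(\sigma_j)\xi(\sigma_j)^{\mathsf T}}{\hat V(\sigma_j)}.$$
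For the correct string, the negative log-likelihood $\ell(b)$ of the stopped record is quadratic with Hessian $K$. Completing the square gives
$$\mathbb E_b\,e^{-\ell(b)}=\frac{\exp\big(-\min_b\{\ell(b)+\|b\|^2/2\}\big)}{\sqrt{\det(I+K)}}\ge\frac{e^{-\ell(b_a)-d/2}}{\sqrt{\det(I+K)}}.$$
This is the usual regret bound for a Gaussian mixture [16], and the determinant is the one that measures information gain in [17]. Hence, for every stopped record,
$$\ln\frac{dG_a}{dQ_a}\le\frac{3d}2+\frac12\ln\det(I+K).\tag{8}$$

*Reaching scale $\rho$ requires a large determinant.* The event $E_\rho$ requires $a$ to lie within $\sqrt{\rho d}$ of the center of one of at most $2m$ cells. Under $Q$ these cells are independent of $a$, so $E_\rho$ has probability at most $2m(2\pi e\rho)^{d/2}$.

If the event in (7) does not occur and $\ln\det(I+K)\le d\ln(1/\rho)-9d$, then (8) gives $dP_a/dQ_a\le e^{-2d}\rho^{-d/2}$. Averaged over $a$, this part of $E_\rho$ has true probability at most $2m(2\pi e)^{d/2}e^{-2d}\le d^{-\gamma}$. Thus, outside an event of probability $3d^{-\gamma}$,
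$$E_\rho\ \Longrightarrow\ \ln\det(I+K)>d\ln(1/\rho)-9d .$$
Comparing eigenvalues, we also have
$$\ln\det(I+K)\le(d+1)\ln(\rho_0/\rho)+\rho_0^{-1}\ln\det(I+\rho K).$$
Since $\ln\rho_0=-11$ and $\ln(1/\rho)\le d$, the two inequalities together give $\ln\det(I+\rho K)\ge\rho_0d$.

Define $\omega_\rho(\sigma)=\sqrt{\rho d/\mu(\sigma)}$ for far cells, and $\omega_\rho(\sigma)=0$ for all other cells. Lemma 4 in Appendix C bounds the determinant in terms of these weights. We conclude that, outside an event of probability $3d^{-\gamma}$, $E_\rho$ implies
$$\rho_0d\le C\Big(\ln d+\frac kD\sum_j\omega_\rho(\sigma_j)+\frac1k\sum_\sigma\omega_\rho(\sigma)\Big).\tag{9}$$
All terms are nonnegative, so we may extend the sums to all evaluations and cells of the unstopped run.

*Summing over scales.* Use the scales $\rho=\rho_04^{-r}$, $r=0,1,\dots$, that are at least $2\epsilon$. Their number $R$ satisfies $\frac13\ln(1/\epsilon)\le R\le\Lambda$.

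By Hoeffding's inequality, an evaluation in a cell with $\mu>2\epsilon d$ is $\epsilon$-accurate with probability at most $e^{-\epsilon^2d/3}$. An evaluation in any other cell implies $E_\rho$ at all $R$ scales. So success implies (9) at all $R$ scales, outside an event of probability
$$3Rd^{-\gamma}+Ne^{-\epsilon^2d/3}\le4d^{-\gamma}\ln d .$$

For each cell, the nonzero weights $\omega_\rho(\sigma)$ are below one and halve from one scale to the next. They therefore sum to at most two. Adding the inequalities (9) gives
$$\rho_0dR\le C\Big(R\ln d+\frac{2kN}D+\frac{2(2m+1)}k\Big)\le C\,(R\ln d+18c_0dR+2).$$
This is false when $c_0$ is a small enough absolute constant and $d$ is large. ∎

We now show that the same budgets suffice, up to constants.

**Theorem 2.** *Let $f\in\mathcal F_\kappa$ and $0<\epsilon\le1/2$. Branching Descent is a surrogate-free search that satisfies Assumption 1, and its last point is $\epsilon$-accurate with probability at least $3/4$. Its numbers of evaluations and bisections are, respectively,*
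$$O\Big(\kappa\frac{dD}k\ln\frac1\epsilon\Big)\qquad\text{and}\qquad O\Big(\kappa d\Big(k+\ln^2A+\ln\frac{\kappa d}\epsilon\Big)\ln\frac1\epsilon\Big).$$

**Proof.** Rescale $f$ so that $L=1$. By induction on the rounds of Step 2, in each pair $(\sigma,\Gamma)$ the half-widths outside $\Gamma$ equal $h_0/A$. Those inside $\Gamma$ equal $h_0$, except that the first may equal $h_0/2$.

For $A\ge4$, all half-widths in Steps 2 and 3 thus lie in $[h_0/A,h_0]$. For $A=2$ the same holds, because Step 2 has no rounds. The cells of Step 1 have aspect ratio at most two. This proves Assumption 1.

The final groups have between $3D$ and $5D$ coordinates, so there are at most $2d/k$ blocks. An iteration therefore uses at most $4dn\le68dD/k$ evaluations. Steps 1, 2 and 3 use at most $d\log_2(1/h_0)$, $O(d\ln^2A)$ and $d+2kd$ bisections. Multiplying by $T+1$ gives the stated costs.

Condition on the past, let $u=\nabla f(x_t)$, and write $g=g^0+e$, where $g^0$ is computed from the linearization of $f$ at $x_t$. The linearization error on the cube is at most $2h_0^2d$, so $\|e\|\le8h_0d^{3/2}$.

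The centers of $\sigma_I(s)$ and $\sigma_I(-s)$ differ by $h_is_i$ in each coordinate $i\in I$ and agree elsewhere. Orthogonality of the Hadamard columns gives $\mathbb Eg^0=u$. Let $u_\Gamma$ be the restriction of $u$ to $\Gamma$. One linearized observation for the group $\Gamma$ has variance at most $\frac13h_0^2(\|u_\Gamma\|^2+\|u\|^2/A^2)$. Hence
$$\mathbb E\|g^0-u\|^2\le\frac8{3kn}\sum_\Gamma|\Gamma|\Big(\|u_\Gamma\|^2+\frac{\|u\|^2}{A^2}\Big)\le\frac{16D}{kn}\|u\|^2\le\|u\|^2 .$$
Using both parts of (1),
$$\mathbb E\|x_t-\tfrac12g^0-x_*\|^2\le\|x_t-x_*\|^2-\langle u,x_t-x_*\rangle+\tfrac12\|u\|^2\le\Big(1-\frac1{2\kappa}\Big)\|x_t-x_*\|^2 .$$

Let $r_t^2=\mathbb E\|x_t-x_*\|^2$, now without conditioning. Projection does not increase the distance to $x_*$, so
$$r_{t+1}\le\Big(1-\frac1{4\kappa}\Big)r_t+4h_0d^{3/2},\qquad r_0\le\sqrt d .$$
The last point is within $2h_0\sqrt d$ of $x_T$. Its root mean square error is therefore at most
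$$\sqrt d\,\big(e^{-T/(4\kappa)}+18\kappa h_0d\big)\le\tfrac12\sqrt{\epsilon d}.$$
Markov's inequality completes the proof. ∎

In the corollaries, the *complexity* of a class is the expected number of evaluations until the first $\epsilon$-accurate point, for the best search on its worst function in the class.

**Corollary 1.** *Fix $\kappa\ge1$, $0<\beta<1/2$ and $p>0$. Let $A$ be a power of two with $2\le A\le d^{1/2-\beta}$, and let $d^{-p}\le\epsilon\le\epsilon_0$. For surrogate-free searches that satisfy Assumptions 1 and 2, both the sphere functions and $\mathcal F_\kappa$ have complexity*
$$\Theta\Big(\frac{d^{3/2}}A\ln\frac1\epsilon\Big)$$
*as $d\to\infty$, with constants that depend only on $\kappa$, $\beta$ and $p$.*

**Proof.** Apply Theorem 1 with $k=\sqrt D$, $\gamma=\beta/4$ and accuracy $\epsilon'=\max\{\epsilon,d^{-\gamma}\}$. Then $N=m$ and $\ln(1/\epsilon')\ge\min\{1,\gamma/p\}\ln(1/\epsilon)$. By Assumption 2, a search cut off after $\lfloor N/2\rfloor$ evaluations respects both budgets. It succeeds with probability $o(1)$, which gives the lower bound.

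For the upper bound, use Theorem 2 with $k$ the largest power of two not exceeding $\sqrt D$. Then $\ln^2A+\ln(\kappa d/\epsilon)=O(k)$. Make one extra evaluation before each bisection to satisfy Assumption 2, and repeat the algorithm with fresh samples. The expected number of runs until success is at most $4/3$. ∎

Keeping two observations in every subregion, as in [5], costs at most four further evaluations per bisection and does not change the upper bound.

**Corollary 2.** *Fix $\kappa$ and $\epsilon\le\epsilon_0$. For surrogate-free searches that satisfy Assumption 2, with no restriction on the aspect ratio, both classes have complexity $\Omega(d\ln d)$ and $O(d\ln^2d)$.*

**Proof.** For the upper bound, argue as above with $k=1$ and $A$ the largest power of two not exceeding $\sqrt d$.

For the lower bound, cut the search off after $\lfloor\epsilon_0d\ln d/28\rfloor$ evaluations. It then makes at most $\epsilon_0d\ln d/14$ bisections, so each cell has at most $\epsilon_0d/5$ half-widths below $d^{-1/4}$. If $\mu>\epsilon_0d$, these coordinates contribute at most $\mu/2$ to $\mu$, and (2) gives $V\ge\frac2{15}d^{-1/2}\mu$.

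Thus (3) holds at accuracy $\epsilon_0$ with $A=2d^{1/4}$. The proof of Theorem 1 applies with $k=\sqrt D$ and $\gamma=1/20$, and the success probability is $o(1)$. ∎

## 4 Implications for BASSO

Corollary 1 of [5] bounds the expected number of evaluations in terms of a lower bound $B$ on the probability of improvement. On sphere functions, in our normalization, that bound is $1+(d/B)\ln(6/\epsilon)$. Suppose it holds on all sphere functions for a surrogate-free search with the branching strategy of [5]. Our Corollary 1 then forces $B=O(d^{-1/2})$. In particular, no redesign of the subregion probabilities within our model can make the variations Aa–Ad linear in $d$.

The barrier depends on three features together, and removing any one of them breaks it. The table gives the complexity for fixed $\kappa$ and fixed $\epsilon\le\epsilon_0$.

| Setting | Evaluations |
|---|---|
| No surrogate, longest sides bisected, partition populated | $\Theta(d^{3/2})$ |
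| Any side may be bisected | $\Omega(d\ln d)$ and $O(d\ln^2d)$ |
| Subregions may stay empty | $O(d)$ |
| A surrogate may use and choose point locations | $O(d)$ |

The third row is Theorem 2 with $A=2$ and $k\asymp d$, which creates $O(d^2)$ subregions. Theorem 1, with $k=Dd^{-4\gamma}$ and $\gamma$ arbitrarily small, shows that $d^{2-o(1)}$ subregions are necessary for $O(d)$ evaluations. The last row is ordinary descent with a linear model interpolated at $d+1$ nearby points.

## 5 Conclusion

When longest sides are bisected and subregions are kept populated, the best surrogate-free search needs $\Theta(d^{3/2}\ln(1/\epsilon))$ evaluations, even on sphere functions. A surrogate saves a factor of order at least $\sqrt d$. Elongated boxes recover the linear rate up to logarithmic factors.

The lower bounds are asymptotic, and we have not optimized their constants. We leave open the exact dependence on $\epsilon$ below every inverse polynomial in $d$, and the logarithmic gap in Corollary 2.

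## Appendix A: Range Distributions of Far Cells

All appendices use the setting of the proof of Theorem 1, with $a$ and $\rho$ fixed. All cells belong to the stopped tree.

Bisect $\sigma$ along coordinate $i$ into $\sigma_+$ and $\sigma_-$, and put $\Delta=\theta_ih_i$. By (2) and (4),
$$\mu_\pm=\mu\pm\Delta,\qquad V_\pm=V-\Delta^2\pm\tfrac13h_i^2\Delta,\qquad|\Delta|\le\eta\sqrt V,\qquad\tfrac13h_i^2\le2\eta\sqrt V.\tag{10}$$

**Lemma 1.** *Suppose two cells are at tree distance $t\le\eta^{-2}$. Their values of $\mu$ agree up to a factor $e^{O(t\eta^2)}$, and so do their values of $V$. Their centers satisfy $\|\bar x-\bar x'\|^2\le CtA^2V/\mu$.*

**Proof.** Along an edge, (10) gives $|V_\pm/V-1|\le3\eta^2$. Since $|\Delta|\le3/2$, we also have $|\mu_\pm/\mu-1|\le\eta^2$. This proves the first claim.

The centers differ in at most $t$ coordinates, each by at most twice the largest half-width of the last common ancestor. Apply (3) to that ancestor, and then the first claim. ∎

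The next lemma is a local limit theorem of Cramér–Richter type [18], proved by the standard tilting argument. Let $p_\sigma$ be the density of $f_a(X)$ for $X$ uniform on $\sigma$. Let $\psi$ be the density of $Z=(f_a(X)-\mu)/\sqrt V$, and let $\varphi$ be the standard normal density.

**Lemma 2.** *We have $P(|Z|>t)\le2e^{-ct^2}$ for $t>0$, and*
$$\psi(z)=\varphi(z)\big(1+O(\eta\Lambda^3)\big)\quad\text{for }|z|\le2\Lambda .$$
*Moreover, $\mathrm{KL}(\psi\|\varphi)\le C\eta^2\Lambda^6$.*

**Proof.** Write $Z=\sum_i\lambda_iW_i$, where $\lambda_i=\sqrt{V_i/V}\le\eta$ and $\sum_i\lambda_i^2=1$. The $W_i$ are independent. Each has the form $W=q(U)$, where $U$ is uniform on $[-1,1]$ and
$$q(u)=\alpha u+\beta(u^2-\tfrac13),\qquad\tfrac13\alpha^2+\tfrac4{45}\beta^2=1 .$$
This family is compact and uniformly bounded, so Hoeffding's inequality gives the tail bound.

We claim that, uniformly over the family, $|s|\le1$ and real $t$,
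$$|\mathbb Ee^{(s+\mathrm it)W}|\le(1+ct^2)^{-1/4}\,\mathbb Ee^{sW}.\tag{11}$$
For small $|t|$ this follows by Taylor expansion, because the tilted laws are bounded and have variance bounded below.

For large $|t|$, note that $q'$ is monotone and that either $|q''|\ge\frac12$ or $|q'|\ge\frac12$ throughout $[-1,1]$. Under these conditions, van der Corput's lemma [19, Ch. VIII, §1] gives
$$\Big|\int_{-1}^1e^{\mathrm itq}\chi\Big|\le C|t|^{-1/2}\big(\|\chi\|_\infty+\|\chi'\|_1\big)$$
for smooth $\chi$ and $|t|\ge1$. We take $\chi=e^{sq}$.

In the remaining compact range of $t$, the characteristic functions of the tilted laws are jointly continuous in all parameters. Their modulus is below one, since these laws have densities. Decreasing $c$ proves (11).

Let $M(\zeta)=\mathbb Ee^{\zeta Z}$ and $|z|\le2\Lambda$. By (11) and concavity of the logarithm,
$$\frac{|M(z+\mathrm it)|}{M(z)}\le\prod_i(1+c\lambda_i^2t^2)^{-1/4}\le(1+c\eta^2t^2)^{-1/(4\eta^2)}.\tag{12}$$
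The right side is at most $(1+ct^2/4)^{-1}$. Fourier inversion therefore gives $\sup\psi\le C$ and
$$\psi(z)=\frac1{2\pi}\int M(z+\mathrm it)e^{-(z+\mathrm it)z}\,dt .$$

For $|\zeta|\le c/\eta$, Taylor expansion of each factor gives $M(\zeta)=\exp(\zeta^2/2+O(\eta|\zeta|^3))$. So on $|t|\le c'/\eta$ the integrand equals
$$\exp\big(-z^2/2-t^2/2+O(\eta\Lambda^3+\eta|t|^3)\big).$$
For small $c'$ the error in the exponent is at most $1+t^2/4$, and this range contributes $\varphi(z)(1+O(\eta\Lambda^3))$. By (12), the rest contributes $O(e^{-c/\eta^2})\varphi(z)$.

Finally, $\mathrm{KL}(\psi\|\varphi)=\int(\psi\ln(\psi/\varphi)-\psi+\varphi)$. On $|z|\le\Lambda$ the integrand is at most $(\psi-\varphi)^2/\varphi\le C\eta^2\Lambda^6\varphi$. Elsewhere it is at most $C(1+z^2)\psi+\varphi$, which integrates to $O(e^{-c\Lambda^2})$. This is negligible because $\eta^2\ge1/d$. ∎

## Appendix B: Gaussian Approximation of the Record

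**Lemma 3.** $\mathrm{KL}(P_a\|G_a)\le d^{1-\gamma}$.

**Proof.** We apply the chain rule for relative entropy to the values and the labels.

*Values.* The density $p_\sigma$ has mean $\mu$ and variance $V$, so
$$\mathrm{KL}\big(p_\sigma\|\mathcal N(\mu,\hat V)\big)=\mathrm{KL}(\psi\|\varphi)+\mathrm{KL}\big(\mathcal N(0,V)\|\mathcal N(0,\hat V)\big).$$
By Lemma 2 and (6), the evaluations contribute at most $CN(\eta^2\Lambda^6+J^2\eta^4)$.

*Labels.* Suppose point $j$ was drawn in $\sigma_j$, has value $y_j$, and now lies in the subregion $\sigma'_j$. Since the search is deterministic, a record consistent with its rules has density
$$\prod_j\frac{\operatorname{vol}(\sigma_j')}{\operatorname{vol}(\sigma_j)}\,p_{\sigma'_j}(y_j).$$
Given the record, the labels at a bisection of $\sigma$ are therefore independent, with probabilities
$$\frac{p_{\sigma_\pm}(y_j)}{2p_\sigma(y_j)}=:\frac{1\pm\beta_j}2.\tag{13}$$
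Such a label contributes at most $\beta_j^2\le1$.

Let $z_j=(y_j-\mu(\sigma_j'))/\sqrt{V(\sigma_j')}$, and call the record *regular* if $|z_j|\le\Lambda$ for all $j$. If $|z_j|\le\Lambda$, then by (10) a bisection changes $z_j$ by $O(\eta)$. Lemma 2 then gives $|\beta_j|\le C\eta\Lambda^3\le\frac13$.

*The record stays regular.* Define $H_\sigma(y)=V^{-1/2}\exp(-(y-\mu)^2/(4V))$, and write $z=(y-\mu)/\sqrt V$. By (10), $\sqrt V\,H_{\sigma_\pm}(y)=F(\pm\Delta/\sqrt V)$, where
$$F(\delta)=(1+\tau\delta-\delta^2)^{-1/2}\exp\Big(-\frac{(z-\delta)^2}{4(1+\tau\delta-\delta^2)}\Big),\qquad\tau=\frac{h_i^2}{3\sqrt V}\le2\eta .$$
The ratio $F''/F$ is a polynomial in $z$ of degree at most four, with coefficients smooth in $(\delta,\tau)$ near zero. At $\delta=\tau=0$ it equals $\frac12-\frac14z^2$. For $|\delta|\le\eta$ and $2\le|z|\le\Lambda$, it is thus at most $-\frac12+O(\eta\Lambda^4)<0$. Concavity of $F$ gives $H_{\sigma_+}(y)+H_{\sigma_-}(y)\le2H_\sigma(y)$ for these $z$.

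By (13), the process $H_{\sigma'_j}(y_j)/p_{\sigma'_j}(y_j)$ is then a nonnegative supermartingale as long as $2\le|z_j|\le\Lambda$. By Lemma 2, it is $\asymp e^{z_j^2/4}$ whenever $|z_j|\le2\Lambda$. Start it at any fixed time at which $2\le|z_j|\le\Lambda/2$. By optional stopping, $|z_j|$ exceeds $\Lambda$ before falling below $2$ with probability at most $Ce^{-3\Lambda^2/16}$.

A new point has $|z_j|\le\Lambda/2$ except with probability $2e^{-c\Lambda^2}$. Since $z_j$ moves in steps of size $O(\eta)$, it can later exceed $\Lambda$ only through a passage of the kind just bounded. A union bound over $N$ points and $N+m$ starting times shows that the record is ever irregular with probability at most $d^{-10}$. Labels revealed from irregular records thus contribute at most $Nm\,d^{-10}\le1$.

*Few labels are revealed.* Let $n_\sigma$ be the number of points in a current subregion $\sigma$, and put $\Psi=\sum_\sigma n_\sigma\ln n_\sigma\ge0$. An evaluation increases $\Psi$ by at most $\ln(eN)$. A bisection that divides $n\ge1$ points into $n_+$ and $n_-$ decreases it by at least $2n_+n_-/n$.

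From a regular record, any two points are separated with probability at least $4/9$. The expected decrease is then at least $\frac49(n-1)$. So the expected number of labels revealed from regular records is at most $m+\frac94N\ln(eN)$.

Combining these estimates with (4) and the range of $k$,
$$\mathrm{KL}(P_a\|G_a)\le C\eta^2\Lambda^6(N\Lambda+m)+CNJ^2\eta^4+1\le C\Lambda^8d^{1-3\gamma}+C\Lambda^7d^{1-2\gamma}+1\le d^{1-\gamma}.\qquad∎$$

## Appendix C: A Determinant Bound on the Branching Tree

**Lemma 4.** *Write $\omega=\omega_\rho$. For every stopped record,*
$$\ln\det(I+\rho K)\le C\Big(\ln d+\frac kD\sum_j\omega(\sigma_j)+\frac1k\sum_\sigma\omega(\sigma)\Big).$$

**Proof.** List the cells along a depth-first walk from the root. Consecutive entries are adjacent, and each cell appears at most three times. Cut the list into consecutive segments, closing a segment as soon as its weights $\omega$ sum to at least $k$. The number $n$ of segments satisfies
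$$n\le1+\frac3k\sum_\sigma\omega(\sigma).\tag{14}$$

Let $\xi_r,\omega_r,\mu_r,V_r$ refer to the first cell of segment $r$. Since $\frac23\sqrt\rho\le\omega<1$, a segment has at most $3k/\sqrt\rho\le\eta^{-2}$ entries. By Lemma 1, each of $\mu$, $V$ and $\omega$ varies by a bounded factor over a segment together with the first cell of the next. Consequently, segment $r$ has at most $Ck/\omega_r$ entries.

Applying Lemma 1 again, all these cells satisfy
$$\|\xi-\xi_r\|^2\le Cq_r,\qquad\text{where }q_r=\frac{kA^2V_r}{\omega_r\mu_r}.\tag{15}$$
We also have $q_{r+1}\asymp q_r$.

Assign each evaluation to one segment that contains its cell, and write $j\to r$ for this assignment. Put $s_r=(k/D)\sum_{j\to r}\omega(\sigma_j)$. Since $\rho/\mu=\omega^2/d$ and $\hat V\asymp V$,
$$\sum_{j\to r}\frac{\rho}{\hat V(\sigma_j)}\le\frac{Cs_r}{q_r}.$$
Now use $\xi\xi^{\mathsf T}\preceq2\xi_r\xi_r^{\mathsf T}+2(\xi-\xi_r)(\xi-\xi_r)^{\mathsf T}$ and (15). This gives $\rho K\preceq K_1+K_2$, where
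$$K_1=\sum_r\alpha_r\xi_r\xi_r^{\mathsf T},\qquad\alpha_r=\frac{C(1+s_r)}{q_r},\qquad K_2\succeq0,\qquad\operatorname{tr}K_2\le C\sum_rs_r .$$
Hence $\ln\det(I+\rho K)\le\ln\det(I+K_1)+\operatorname{tr}K_2$.

Let $e_r$ be the standard basis of $\mathbb R^n$, and put $u_r=(\xi_r,\alpha_r^{-1/2}e_r)$. Then $\det(I+K_1)$ equals $\prod_r\alpha_r$ times the Gram determinant of $u_1,\dots,u_n$. That determinant is unchanged if we pass to $u_1,u_2-u_1,\dots,u_n-u_{n-1}$. Hadamard's inequality gives
$$\det(I+K_1)\le\big(1+\alpha_1\|\xi_1\|^2\big)\prod_{r=2}^n\Big(1+\frac{\alpha_r}{\alpha_{r-1}}+\alpha_r\|\xi_r-\xi_{r-1}\|^2\Big).$$

By (15) and $q_r\asymp q_{r-1}$, each factor with $r\ge2$ is at most $C(1+s_r)$. At the root, $\|\xi_1\|^2=d$, and (3) gives $q_1\ge k/4\ge1$. So the first factor is at most $Cd(1+s_1)$. Therefore
$$\ln\det(I+\rho K)\le\ln d+Cn+C\sum_rs_r,$$
and (14) completes the proof. ∎
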